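\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]

\title{A Short Convergence Proof of Anderson Acceleration\\
for Composite Max Fixed Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bian and Chen on the q-linear
convergence of Anderson(1) and EDIIS(1) for the composite max fixed point
problem with contraction factor $c$. Near its fixed point, the mapping is the
sum of a linear map of norm at most $c/2$ and a remainder with Lipschitz
constant at most $c/2+o(1)$. The theorem follows by inserting this fact into
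the update formula. The proof uses no smoothing function, no second-order
expansion and no bound on the coefficients. Moreover, it lowers the threshold
for the q-factor from $(2c-c^2)/(1-c)$ to $c\sqrt{1+(1-c)^{-2}}$, and it
applies to the projection on any closed convex set. We also obtain their
r-linear convergence theorem for the smoothing Anderson method from a single
induction.
\end{abstract}

\noindent\textbf{Key words.} Anderson acceleration, composite max function,
q-linear convergence, projection, smoothing approximation

\smallskip
\noindent\textbf{AMS subject classifications.} 65H10, 65B05

\section{Introduction}\label{sec1}
This paper is concerned with the local convergence of Anderson acceleration
for the problem
\begin{equation}\label{problem}
u=G(u):=H(P_\Omega(Q(u))).
\end{equation}
Here $Q:\mathbb R^n\to\mathbb R^l$ and $H:\mathbb R^l\to\mathbb R^n$ are
smooth, and $P_\Omega$ is the projection on a box
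$\Omega=\{w\in\mathbb R^l:\underline w\le w\le\overline w\}$, whose bounds
$\underline w<\overline w$ may have infinite components. Complementarity
problems and box constrained minimax problems can be put in this form. Because
of the projection, $G$ need not be differentiable at the solution.

The method goes back to Anderson \cite{Anderson}. It replaces the Picard step
$u_{k+1}=G(u_k)$ by an affine combination of recent values of $G$. We write
$F(u)=G(u)-u$ and $F_k=F(u_k)$, and $\|\cdot\|$ denotes the Euclidean norm or
the matrix norm it induces.

\begin{algo}[Anderson($m$)]\label{algo1}
Given $u_0$ and an integer $m\ge1$, for $k=0,1,\ldots$ let
$I_k=\{\max\{0,k-m\},\ldots,k\}$, find a solution $(\alpha_j^k)_{j\in I_k}$ of
\begin{equation}\label{ls}
\min\ \Big\|\sum_{j\in I_k}\alpha_jF_j\Big\|
\qquad\text{s.t.}\quad\sum_{j\in I_k}\alpha_j=1,
\end{equation}
and put $u_{k+1}=\sum_{j\in I_k}\alpha_j^kG(u_j)$. In particular,
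$u_1=G(u_0)$.
\end{algo}

If \eqref{ls} is solved under the further constraints $\alpha_j\ge0$, the
method is called EDIIS($m$) \cite{CK,Kudin}.

As in \cite{BC}, let $G$ be a contraction of a closed set
$D\subseteq\mathbb R^n$ into itself with factor $c\in(0,1)$, and let its fixed
point $u^*$ be an interior point of $D$. We denote by $\mathcal B(\delta,u^*)$
the closed ball with center $u^*$ and radius $\delta$. The triangle inequality
gives
\begin{equation}\label{bilip}
(1-c)\|u-v\|\le\|F(u)-F(v)\|\le(1+c)\|u-v\|,\qquad\forall u,v\in D.
\end{equation}

For Lipschitz continuously differentiable $G$, Toth and Kelley \cite{TK}
proved that Anderson($m$) with bounded coefficients converges r-linearly from
points near $u^*$. Chen and Kelley \cite{CK} proved r-linear convergence of
EDIIS($m$) for contractions that need not be differentiable. For such
contractions, Bian, Chen and Kelley \cite{BCK} obtained the q-factor
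$(3c-c^2)/(1-c)$ for the residuals of Anderson(1) and EDIIS(1). Bian and Chen
\cite[Theorem 2.1 and Corollary 2.2]{BC} then showed that for problem
\eqref{problem} both methods have the local q-factor $\hat c$ whenever
\begin{equation}\label{cbar}
\bar c:=\frac{2c-c^2}{1-c}<\hat c<1.
\end{equation}
They also introduced a smoothing method, s-Anderson($m$), and proved its
r-linear convergence with factor $c$ \cite[Theorem 3.7]{BC}.

Later, Li and Bian \cite{LB} studied a smoothing method with a different
parameter rule. Bian and Li \cite{BL} obtained the asymptotic factor $c$ for a
safeguarded method when $G$ is differentiable at $u^*$. Recently, Quartz, Liu
and De Sterck \cite{QLD} proved global r-linear convergence of Anderson(1) for
every contraction of a Hilbert space with $c<(3+2\sqrt5)/11$. Their analysis
contains a short derivation of the bound
$\|F_{k+1}\|\le\frac{2c}{1-c}\|F_k\|$ \cite[section 3.3]{QLD}. This factor
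exceeds $\bar c$, and we know of no earlier proof for the range \eqref{cbar}
other than the one in \cite{BC}.

Our main contribution is a simpler proof of that theorem. It is given in
section \ref{sec2} and covers the larger range $c\kappa<\hat c<1$, where
\begin{equation}\label{kappa}
\kappa:=\sqrt{1+\frac1{(1-c)^2}}\ <\ 1+\frac1{1-c}=\frac{\bar c}{c}.
\end{equation}
In section \ref{sec3}, we give a short proof of the r-linear convergence of
s-Anderson($m$). Neither proof relies on a result from the papers cited above.

\section{q-linear convergence for depth one}\label{sec2}
Put $u_{-1}=u_0$ and $\alpha_0=0$. For all $k\ge0$, Anderson(1) then reads
\begin{equation}\label{update}
u_{k+1}=G(u_k)-\alpha_k\big(G(u_k)-G(u_{k-1})\big),
\end{equation}
where $\alpha_k$ minimizes $\|F_k-\alpha(F_k-F_{k-1})\|$ over
$\alpha\in\mathbb R$. By the normal equation, the vectors
\[
p_k:=\alpha_k(F_k-F_{k-1})\qquad\text{and}\qquad r_k:=F_k-p_k
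\]
are orthogonal. The only property of $\alpha_k$ that we use is the consequence
\begin{equation}\label{pyth}
\|r_k\|^2+\|p_k\|^2\le\|F_k\|^2.
\end{equation}

We work under the hypotheses of \cite{BC}.

\begin{assumption}\label{ass1}
The data of \eqref{problem} have the following properties.
\begin{itemize}
\item[(i)] On $D$, the function $Q$ is $c_Q$-Lipschitz and has a Lipschitz
continuous derivative.
\item[(ii)] On an open set $D_H\supseteq\Omega$, the function $H$ is
$c_H$-Lipschitz and has a Lipschitz continuous derivative.
\item[(iii)] $c=c_Hc_Q<1$.
\end{itemize}
\end{assumption}

Denote $w^*=P_\Omega(Q(u^*))$, $A=H'(w^*)$ and $B=Q'(u^*)$, so that
$\|A\|\le c_H$ and $\|B\|\le c_Q$. The projection on an interval has all its
slopes in $[0,1]$. We therefore linearize $G$ as if each slope were $1/2$,
that is, we compare $G$ with the matrix
\[
L:=\tfrac12AB,\qquad\|L\|\le\tfrac c2.
\]

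\begin{lemma}\label{lem1}
Suppose Assumption \ref{ass1} holds. For any $b>c$, there is a ball
$\mathcal B(\delta,u^*)\subseteq D$ with $\delta>0$ such that
\begin{equation}\label{half}
\|G(u)-G(v)-L(u-v)\|\le\tfrac b2\|u-v\|,
\qquad\forall u,v\in\mathcal B(\delta,u^*).
\end{equation}
\end{lemma}

\begin{proof}
Let $x=Q(u)-Q(v)$ and $y=P_\Omega(Q(u))-P_\Omega(Q(v))$. Each $y_i$ lies
between $0$ and $x_i$, so
\begin{equation}\label{firm}
\|y-\tfrac12x\|\le\tfrac12\|x\|\le\tfrac12c_Q\|u-v\|,
\end{equation}
and in particular $\|y\|\le c_Q\|u-v\|$. Since $H'$ and $Q'$ are continuous,
the mean value theorem gives $G(u)-G(v)=Ay+o(\|u-v\|)$ and
$x=B(u-v)+o(\|u-v\|)$ as $u,v\to u^*$. Hence
\[
G(u)-G(v)-L(u-v)=A(y-\tfrac12x)+o(\|u-v\|).
\]
By \eqref{firm}, the first term on the right has norm at most
$\frac c2\|u-v\|$.
\end{proof}

In view of \eqref{kappa}, the next theorem contains \cite[Theorem 2.1]{BC}.

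\begin{theorem}\label{thm1}
Suppose Assumption \ref{ass1} holds and $c\kappa<\hat c<1$. For every $u_0$ in
some neighborhood of $u^*$, the iterates of Anderson(1) stay in $D$, converge
to $u^*$ and satisfy
\begin{equation}\label{qlin}
\|F(u_{k+1})\|\le\hat c\,\|F(u_k)\|,\qquad k=0,1,\ldots.
\end{equation}
\end{theorem}

\begin{proof}
Take $\delta$ from Lemma \ref{lem1} with $b=\hat c/\kappa$. Let
$\|u_0-u^*\|\le\delta/(4\kappa)$, so that $2\kappa\|F_0\|\le\delta$ by
\eqref{bilip}. Assume inductively that $u_{k-1},u_k\in\mathcal B(\delta,u^*)$
and $\|F_k\|\le\|F_0\|$, which is true for $k=0$.

Put $d_k=\alpha_k(u_k-u_{k-1})$. Substituting $G(u)=u+F(u)$ in \eqref{update}
gives $u_{k+1}-u_k=r_k-d_k$. By \eqref{bilip}, the Cauchy--Schwarz inequality
and \eqref{pyth},
\begin{equation}\label{step}
\|r_k\|+\|d_k\|\le\|r_k\|+\frac{\|p_k\|}{1-c}\le\kappa\|F_k\|.
\end{equation}
Since also $\|u_k-u^*\|\le\|F_k\|/(1-c)\le\kappa\|F_k\|$, we have
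$\|u_{k+1}-u^*\|\le2\kappa\|F_k\|\le\delta$.

Using \eqref{update} again, we write
\[
F_{k+1}=\big(G(u_{k+1})-G(u_k)\big)+\alpha_k\big(G(u_k)-G(u_{k-1})\big)
\]
and apply \eqref{half} to both differences. Their linear parts add up to
$L(r_k-d_k)+Ld_k=Lr_k$. Thus, by \eqref{step},
\[
\|F_{k+1}\|\le\tfrac c2\|r_k\|+\tfrac b2\|r_k-d_k\|+\tfrac b2\|d_k\|
\le b\big(\|r_k\|+\|d_k\|\big)\le\hat c\,\|F_k\|.
\]
This closes the induction and proves \eqref{qlin}. Finally, $u_k\to u^*$ by
\eqref{bilip}.
\end{proof}

Several ingredients of this proof come from earlier work. Splitting off a
nonsmooth part with a small Lipschitz constant is the approach of \cite{BCK},
and the idea of making that constant about $c/2$ is due to Bian and Chen
\cite{BC}. The direct comparison of $u_{k+1}$ with $u_k$ is used in
\cite[Lemma 1 and section 3.3]{QLD}. A step bound of the type \eqref{step},
based on orthogonality, was given by Pollock and Rebholz
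\cite[Lemma 4.1]{PR}. The first inequality in \eqref{firm} is the classical
firm nonexpansiveness of a projection \cite[Chapter 4]{BaC}.

The simplification comes from taking the smooth part to be the linear map $L$.
In \cite{BC}, the smooth part is $H\circ\Phi\circ Q$, where $\Phi$ is a
piecewise quadratic approximation of $P_\Omega$. That choice calls for error
bounds for $\Phi$, a suitably small smoothing parameter, a Lipschitz estimate
for the difference of two compositions, and the second-order estimate of
\cite{TK}. The argument also bounds $\alpha_k$ and keeps the auxiliary point
$(1-\alpha_k)u_k+\alpha_ku_{k-1}$ near $u^*$. The proof above needs none of
these steps.

The same proof gives \cite[Corollary 2.2]{BC}, again with the smaller factor.

\begin{corollary}\label{cor1}
Theorem \ref{thm1} also holds for EDIIS(1).
\end{corollary}

\begin{proof}
The iterates satisfy \eqref{update} with $\alpha_k$ a minimizer over $[0,1]$.
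Since $t\alpha_k$ is feasible for $0\le t\le1$, the function
$t\mapsto\|F_k-tp_k\|^2$ attains its minimum over $[0,1]$ at $t=1$. Its
derivative there, $-2r_k^{\rm T}p_k$, is therefore nonpositive. As
$F_k=r_k+p_k$, this gives \eqref{pyth}.
\end{proof}

\begin{remark}
The condition $\bar c<1$ means $c<(3-\sqrt5)/2\approx0.382$, whereas
$c\kappa<1$ holds for all $c\le0.468$. The proofs also give the following
extensions of Theorem \ref{thm1} and Corollary \ref{cor1}.
\begin{itemize}
\item[(i)] The derivatives $H'$ and $Q'$ need only be continuous.
\item[(ii)] The box may be replaced by any nonempty closed convex set. Adding
the variational inequalities for the two projections gives
$y^{\rm T}(x-y)\ge0$, which is equivalent to the first inequality in
\eqref{firm}.
\item[(iii)] If $H$ and $Q$ are affine and $D=\mathbb R^n$, then \eqref{half}
holds on $\mathbb R^n$ with $b=c$. Hence \eqref{qlin} holds with
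$\hat c=c\kappa$ for every starting point.
\end{itemize}
\end{remark}

\section{r-linear convergence with smoothing approximation}\label{sec3}
\subsection{The smoothing function}
For $\mu\in(0,1]$, Bian and Chen \cite{BC} approximate $\max\{t,0\}$ by
\[
\psi(t,\mu)=\begin{cases}
0,&t\le0,\\
t^2/(2\mu),&0<t\le\mu,\\
t-\mu/2+(t-\mu)^2/4,&\mu<t\le\mu+\sqrt\mu,\\
t-(t-\mu-2\sqrt\mu)^2/4,&\mu+\sqrt\mu<t\le\mu+2\sqrt\mu,\\
t,&t>\mu+2\sqrt\mu.
\end{cases}
\]
They approximate $G$ by $\mathcal G(u,\mu)=H(\Phi(Q(u),\mu))$, where
\[
\Phi_i(w,\mu)=\psi(\underline w_i-w_i,\mu)+w_i-\psi(w_i-\overline w_i,\mu),
\qquad i=1,\ldots,l,
\]
and a term containing an infinite bound is zero.

Let $\bar\mu$ be the largest number in $(0,1]$ such that each of the
quantities $\underline w_i-Q_i(u^*)$ and $Q_i(u^*)-\overline w_i$ is either
nonpositive or at least $3\sqrt{\bar\mu}$. The threshold in
\cite[(3.14)]{BC} does not exceed $\bar\mu$. Let $E$ be the diagonal matrix
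with $E_{ii}=1$ if $\underline w_i\le Q_i(u^*)\le\overline w_i$ and $E_{ii}=0$
otherwise. Put $J=AEB$, so that $\|J\|\le c$.

\begin{lemma}\label{lem2}
Suppose Assumption \ref{ass1} holds and $0<\epsilon\le\bar\mu$. There are
$a,\delta>0$ with $\mathcal B(\delta,u^*)\subseteq D$ such that
\[
\|\mathcal G(u,\mu)-u^*-J(u-u^*)\|\le a\|u-u^*\|^2,
\qquad\forall u\in\mathcal B(\delta,u^*),\ \mu\in[\epsilon,\bar\mu].
\]
\end{lemma}

\begin{proof}
The pieces of $\psi(\cdot,\mu)$ agree in value and slope at the breakpoints,
and their second derivatives are $0$, $1/\mu$ and $\pm1/2$. Thus
$\Phi(\cdot,\mu)$ has a $(2/\epsilon)$-Lipschitz derivative. Moreover,
$(\psi,\psi')=(0,0)$ for $t\le0$ and $(\psi,\psi')=(t,1)$ for
$t\ge3\sqrt\mu$. By the choice of $\bar\mu$, this gives
$\Phi(Q(u^*),\mu)=w^*$ and $\Phi'(Q(u^*),\mu)=E$. By Taylor's formula,
\[
\Phi(Q(u),\mu)=w^*+EB(u-u^*)+O(\|u-u^*\|^2)
\]
uniformly in $\mu\in[\epsilon,\bar\mu]$. For $u$ near $u^*$, this point lies
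in a ball about $w^*$ contained in $D_H$. Expanding $H$ at $w^*$ and using
$H(w^*)=u^*$ proves the lemma.
\end{proof}

\subsection{Convergence of s-Anderson($m$)}
The method of \cite[Algorithm 3.1]{BC} is the following.

\begin{algo}[s-Anderson($m$)]
Given $u_0$, an integer $m\ge1$, $\sigma_1,\sigma_2\in(0,1)$, $\gamma>0$ and
$0<\epsilon<\mu_0:=\gamma\|F_0\|^2$, run Algorithm \ref{algo1} with $G(u_j)$
replaced by $\mathcal G(u_j,\mu_j)$ and $F_j$ replaced by
$\mathcal F_j:=\mathcal G(u_j,\mu_j)-u_j$. For $k\ge1$, take $\mu_k=\mu_{k-1}$
if $\|F(u_k)\|\le\sigma_1\|F(u_{k-1})\|$, and
$\mu_k=\max\{\epsilon,\sigma_2\mu_{k-1}\}$ otherwise.
\end{algo}

As in \cite{BC,CK,TK}, the coefficients are assumed to be bounded.

\begin{assumption}\label{ass2}
For a given constant $M_\alpha\ge1$, we have
$\sum_{j\in I_k}|\alpha_j^k|\le M_\alpha$ at every step.
\end{assumption}

The matrix $J$ does not depend on $\mu$, a property also used by Li and Bian
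\cite[Definition 2.1]{LB}. This allows us to follow the linearized residual
$(J-I)(u_k-u^*)$ through all changes of $\mu_k$. It satisfies a recursion of
the kind used in \cite{TK}.

\begin{theorem}\label{thm2}
Suppose Assumptions \ref{ass1} and \ref{ass2} hold and
$0<\epsilon\le\bar\mu$. There is a $\delta_0>0$, depending only on the problem
and on $m$, $M_\alpha$ and $\epsilon$, with the following property. If
$\|u_0-u^*\|\le\delta_0$ and $\mu_0\le\bar\mu$, then the iterates of
s-Anderson($m$) stay in $D$ and satisfy
\begin{equation}\label{rlin}
\|u_k-u^*\|\le\frac{2(1+c)}{1-c}\,c^k\|u_0-u^*\|,\qquad k=0,1,\ldots.
\end{equation}
In particular,
\begin{equation}\label{limsup}
\limsup_{k\to\infty}\left(\frac{\|u_k-u^*\|}{\|u_0-u^*\|}\right)^{1/k}\le c
\quad\text{and}\quad
\limsup_{k\to\infty}\left(\frac{\|F(u_k)\|}{\|F(u_0)\|}\right)^{1/k}\le c.
\end{equation}
\end{theorem}

\begin{proof}
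The updating rule keeps $\mu_k$ in $[\epsilon,\bar\mu]$. Take $a$ and $\delta$
from Lemma \ref{lem2}, and put
\[
z_k=(J-I)(u_k-u^*),\qquad
\Delta_k=\mathcal G(u_k,\mu_k)-u^*-J(u_k-u^*).
\]
Then $\mathcal F_k=z_k+\Delta_k$ and
\begin{equation}\label{zequiv}
(1-c)\|u_k-u^*\|\le\|z_k\|\le(1+c)\|u_k-u^*\|.
\end{equation}
Multiplying
$u_{k+1}-u^*=\sum_{j\in I_k}\alpha_j^k\big(J(u_j-u^*)+\Delta_j\big)$ by $J-I$,
we find
\[
z_{k+1}=J\sum_{j\in I_k}\alpha_j^k\mathcal F_j
-\sum_{j\in I_k}\alpha_j^k\Delta_j.
\]
By optimality of the coefficients, the first sum has norm at most
$\|\mathcal F_k\|\le\|z_k\|+\|\Delta_k\|$. So, as long as
$u_0,\ldots,u_k\in\mathcal B(\delta,u^*)$, Lemma \ref{lem2} and \eqref{zequiv}
give
\begin{equation}\label{rec}
\|z_{k+1}\|\le c\|z_k\|+C\max_{j\in I_k}\|z_j\|^2,
\qquad C:=\frac{a(1+M_\alpha)}{(1-c)^2}.
\end{equation}

Choose $\delta_0$ so small that $\|u_0-u^*\|\le\delta_0$ implies
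$2\|z_0\|\le(1-c)\delta$ and $4C\|z_0\|\le(1-c)c^{2m+1}$. We claim that
$\|z_k\|\le(2c^k-c^{2k})\|z_0\|$ for all $k$. This is clear for $k=0$. If it
holds up to index $k$, then $u_0,\ldots,u_k\in\mathcal B(\delta,u^*)$ by
\eqref{zequiv}, and $\|z_j\|\le2c^{k-m}\|z_0\|$ for $j\in I_k$. Hence
\eqref{rec} yields
\[
\|z_{k+1}\|\le\big(2c^{k+1}-c^{2k+1}+(1-c)c^{2k+1}\big)\|z_0\|
=(2c^{k+1}-c^{2k+2})\|z_0\|,
\]
which proves the claim. Now \eqref{rlin} follows from \eqref{zequiv}, and
\eqref{limsup} follows from \eqref{rlin} and \eqref{bilip}.
\end{proof}

\begin{remark}
By \eqref{bilip}, the condition $\mu_0\le\bar\mu$ holds once
$\|u_0-u^*\|\le\sqrt{\bar\mu/\gamma}/(1+c)$, a restriction that is also made
in \cite{BC}. Thus \eqref{limsup} gives \cite[Theorem 3.7]{BC}. Both our
radius and the one in \cite{BC} depend on $\epsilon$ through the constant $a$,
and we do not claim a radius that is uniform as $\epsilon\downarrow0$. Since
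$\delta_0$ is independent of $\gamma$, the hypotheses are compatible with the
requirement $\epsilon<\mu_0$. Indeed, if $\epsilon<\bar\mu$, they allow any
$u_0\ne u^*$ in $\mathcal B(\delta_0,u^*)$ together with any $\gamma$ such
that $\epsilon<\gamma\|F_0\|^2\le\bar\mu$.
\end{remark}

\section{Conclusions}
The q-linear convergence of Anderson(1) and EDIIS(1) for problem
\eqref{problem} follows from two elementary inequalities: \eqref{firm} for the
projection and \eqref{pyth} for the least squares step. Theorem \ref{thm1} and
Corollary \ref{cor1} recover the result of \cite{BC} without smoothing, and
give every q-factor in $(c\sqrt{1+(1-c)^{-2}},1)$. We do not claim that this
range is optimal. For s-Anderson($m$), one induction on the linearized
residual gives the bound $\|u_k-u^*\|=O(c^k)$.

\begin{thebibliography}{99}

\bibitem{Anderson}
D.~G. Anderson, \emph{Iterative procedures for nonlinear integral equations},
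J. ACM, 12 (1965), pp.~547--560.

\bibitem{BaC}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BC}
W.~Bian and X.~Chen, \emph{Anderson acceleration for nonsmooth fixed point
problems}, arXiv:2209.10336, 2022.

\bibitem{BCK}
W.~Bian, X.~Chen, and C.~T. Kelley, \emph{Anderson acceleration for a class of
nonsmooth fixed-point problems}, SIAM J. Sci. Comput., 43 (2021),
pp.~S1--S20.

\bibitem{BL}
W.~Bian and Z.~Li, \emph{A nonmonotone globalization framework for Anderson
acceleration for contractive and nonexpansive fixed point problems},
arXiv:2609.28950, 2026.

\bibitem{CK}
X.~Chen and C.~T. Kelley, \emph{Convergence of the EDIIS algorithm for
nonlinear equations}, SIAM J. Sci. Comput., 41 (2019), pp.~A365--A379.

\bibitem{Kudin}
K.~N. Kudin, G.~E. Scuseria, and E.~Canc\`es, \emph{A black-box
self-consistent field convergence algorithm: One step closer}, J. Chem. Phys.,
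116 (2002), pp.~8255--8261.

\bibitem{LB}
Z.~Li and W.~Bian, \emph{A smoothing Anderson acceleration algorithm for
nonsmooth fixed point problems with linear convergence}, arXiv:2412.07317,
2024.

\bibitem{PR}
S.~Pollock and L.~G. Rebholz, \emph{Anderson acceleration for contractive and
noncontractive operators}, IMA J. Numer. Anal., 41 (2021), pp.~2841--2872;
arXiv:1909.04638.

\bibitem{QLD}
T.~Quartz, J.~Liu, and H.~De Sterck, \emph{On the global convergence of
Anderson acceleration}, arXiv:2612.02735, 2026.

\bibitem{TK}
A.~Toth and C.~T. Kelley, \emph{Convergence analysis for Anderson
acceleration}, SIAM J. Numer. Anal., 53 (2015), pp.~805--819.

\end{thebibliography}
\end{document}
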